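# Depth-Free Regret in Causal Bandits for Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider causal bandits on a known graph with $N$ nodes, in-degree $d$ and depth $L$, in which each node follows one of two unknown linear mechanisms. For systems whose variables have norm at most $m$, Varıcı et al. (2023) proved regret $\tilde{\mathcal O}(d^{L+1/2}\sqrt{NT})$. Subsequent bounds for this model also grow exponentially in $L$. Under the same assumptions, we achieve regret $\mathcal O(md\sqrt{NT}\log(NT))$, plus a term that is polynomial in the graph size and polylogarithmic in $T$. The leading term depends neither on the depth nor on the eigenvalues of the interventional distributions. We also prove a lower bound of order $md\sqrt{NT}/\log^{3/2}(2d)$ on graphs of logarithmic depth. Consequently, for $L\ge 2\log_2N$, $2\le m\le\sqrt N$, and $T$ above a polynomial in $N$, the minimax regret is $\tilde\Theta(md\sqrt{NT})$.

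## 1 Introduction

A causal bandit is a sequential decision problem whose arms are interventions on a directed acyclic graph (DAG). One node supplies the reward, and the others are observed along with it. Since different interventions share most of their mechanisms, a learner can hope to handle exponentially many arms at a modest cost.

Linear structural equation models (SEMs) with soft interventions are a basic test of this hope. Such interventions leave the edges in place, so an estimation error at any ancestor can reach the reward along many paths. Existing analyses pay for this with a factor exponential in the depth. We show that boundedness of the reward, which these analyses already assume, is enough to remove that factor.

**Literature review.** Causal bandits were formulated by Lattimore et al. (2016). The model studied here is due to Varıcı et al. (2023), whose LinSEM-UCB algorithm has regret $\tilde{\mathcal O}(d^{L+1/2}\sqrt{NT})$. That notation suppresses a factor $m^2\kappa_{\max}^{1/2}\kappa_{\min}^{-3/2}$, where $\kappa_{\min}$ and $\kappa_{\max}$ bound the spectra of the parents' second moments. The main bounds for known graphs are as follows.

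| Work | Setting | Upper bound | Lower bound |
|---|---|---|---|
| Varıcı et al. (2023) | unknown intercepts | $d^{L+1/2}\sqrt{NT}$ | $d^{L/2-2}\sqrt T$ |
| Yan et al. (2024a) | Lipschitz product $K$ | $Kd^{L}\sqrt T$ | $Kd^{L/2-1}\sqrt T$ |
| Yan et al. (2024b) | known intercepts | $d^{L-1/2}\sqrt T$ | $d^{L/2-2}\sqrt T$ |
| Yan and Tajer (2024) | known intercepts, entrywise weight bounds | $d^{L-1/2}\sqrt T$ | $d^{L-3/2}\sqrt T$ |
| This paper | unknown intercepts | $md\sqrt{NT}$ | $md\sqrt{NT}$ |

Logarithms and lower-order terms are omitted, and the first four rows also omit the dependence on $m$. The earlier lower bounds do not conflict with our upper bound, because they do not hold the size of the reward fixed. For example, the optimal mean reward in the construction of Varıcı et al. is itself $d^{L/2-2}$. Polynomial regret was known for binary models with hard interventions (Feng and Chen, 2023).

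**Contributions.** We ask: **once the reward is bounded, does causal depth make the problem harder?** Beyond logarithmic depth and a polynomial horizon, the answer is no. Theorem 3 gives the upper bound in the table, together with a bound $\tilde{\mathcal O}(mLd\sqrt{NT})$ that has no additive term. Theorem 4 shows that the factors $m$, $d$ and $\sqrt N$ are all needed at once.

**Key technical challenges.** Our starting observation is that a node with a large effect on a bounded reward must have little noise, and a mechanism with little noise can be learned very accurately. Three obstacles stand between this observation and a regret bound.

First, the noise levels are unknown and may be exponentially small, and rare noise values may be much larger than typical ones. We estimate the width of the typical values and clip the rest. The estimator is related to uncertainty-weighted regression (He et al., 2022) and one-pass Huber regression (Wang et al., 2025). Its analysis uses the least-squares recursion of Lai and Wei (1982).

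Second, a statistically plausible model may amplify errors even when the true model does not. We impose the reward's range as a constraint on the optimistic model. Joint optimism under boundedness constraints appears in Zanette et al. (2020).

Third, the log-determinant in the usual potential argument (Abbasi-Yadkori et al., 2011) can be of order $dL$. We remove this last dependence on $L$ with a covering stage in the spirit of Kearns and Singh (2002). Both the question and the use of an initial exploration stage have parallels in horizon-free reinforcement learning (Zhang et al., 2022).

The lower bound uses priors with matching moments, following Lepski et al. (1999) and Cai and Low (2011). The preprint *Optimal-Value Estimation in Linear Bandits* (2026) applies such priors to linear bandits through a coordinatewise total variation bound. Our Lemma 4 is a bounded-noise version of that argument. The new part is a causal graph that turns it into a regret bound.

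**Organization.** Section 2 defines the model, and Section 3 develops the estimators. Section 4 presents the algorithm and its regret. Section 5 states the lower bound, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Problem Setup

**Notations.** We write $[N]=\{1,\dots,N\}$ and $\|v\|_A=\sqrt{v^\top Av}$. The map $\operatorname{clip}_s$ is the projection onto $[-s,s]$. The letters $C$ and $c$ denote positive absolute constants.

**Graphical model.** The known DAG has nodes $[N]$ in topological order and at least one edge. Node $i$ has parent set $\mathrm{pa}(i)$, of size at most $d$. The longest path ending at $i$ has length $L_i$, and $L=\max_iL_i$. Put
$$k_i=|\mathrm{pa}(i)|+1,\qquad D=\sum_{i=1}^Nk_i^2\le N(d+1)^2 .$$

**Soft intervention model.** An intervention is a set $a\subseteq[N]$. Node $i$ has an observational and an interventional weight vector in $\mathbb R^{k_i}$, each including an intercept. We stack them into $\theta_i\in\mathbb R^{2k_i}$. For $x\in\mathbb R^N$, the feature $z_i(a,x)\in\mathbb R^{2k_i}$ holds $(1,x_{\mathrm{pa}(i)})$ in its first half if $i\notin a$, and in its second half if $i\in a$. The other half is zero. Under $a$,
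$$X_i=\langle\theta_i,z_i(a,X)\rangle+\epsilon_i,\qquad i\in[N]. \tag{1}$$
The noise variables are independent and have mean zero. Their laws are unknown and do not depend on $a$. We use the boundedness assumption of Varıcı et al. (2023).

**Assumption 1 (Boundedness).** There are known constants $m_B\ge1$ and $m$ such that both halves of every $\theta_i$ have norm at most $m_B$, and $\|(1,X)\|\le m$ almost surely under every intervention.

We allow zero weights and noiseless nodes. Let $m_R\in(0,m]$ be a known almost sure bound on $|X_N|$. The choice $m_R=m$ is always valid.

**Causal bandit model.** In round $t$, the learner picks $a_t$ and observes $X(t)$, drawn from (1) with fresh noise. Write $z_i(t)=z_i(a_t,X(t))$, and let $\mathcal F_{t-1}$ be the history before $X(t)$ is drawn. With $\mu_a=\mathbb E_a[X_N]$ and $a^*\in\arg\max_a\mu_a$, the regret is
$$R(T)=\sum_{t=1}^T(\mu_{a^*}-\mu_{a_t}).$$
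Each round contributes at most $2m_R$.

## 3 Causal Bandits Methodology

**Reward modeling.** For any parameter $\vartheta=(\vartheta_i)_{i\in[N]}$ and any $e\in\mathbb R^N$, let $x(a,\vartheta,e)$ be the solution of $x_i=\langle\vartheta_i,z_i(a,x)\rangle+e_i$. It is affine in $e$, so
$$x_N(a,\vartheta,e)=f(a,\vartheta)+\sum_ic_i(a,\vartheta)e_i . \tag{2}$$
The total effects $c_i$ do not depend on the intercepts, and $\mu_a=f(a,\theta)$.

Let $\rho_i$ be the diameter of the support of $\epsilon_i$. For $p\in(0,1)$, fix a shortest closed interval $I_i(p)$ with $\mathbb P(\epsilon_i\in I_i(p))\ge1-p$, and let $\ell_i(p)$ be its length. Define
$$b_i(p)=\mathbb E[\epsilon_i\mid\epsilon_i\in I_i(p)],\qquad \theta_i^p=\theta_i+b_i(p)\mathbf 1_i ,$$
where $\mathbf 1_i$ has ones at the two intercept positions and zeros elsewhere. Then (1) also holds with parameter $\theta^p$ and noise $\epsilon_i-b_i(p)$.

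The *typical event* $\mathcal T^p=\{\epsilon_i\in I_i(p)\text{ for all }i\}$ has probability at least $1-Np$. Conditionally on it, $\epsilon_i-b_i(p)$ has mean zero and magnitude at most $\ell_i(p)$.

**Lemma 1.** Let $\alpha=m_B\sqrt d$. The following hold for every $a$.

(a) $\sum_i|c_i(a,\theta)|\rho_i\le2m_R$.

(b) The coefficient of $e_j$ in $x_i(a,\theta,e)$ has magnitude at most $\alpha^{L_i-L_j}$ if $j$ is $i$ or an ancestor of $i$. Otherwise it is zero.

(c) $f(a,\theta^p)=\mathbb E_a[X_N\mid\mathcal T^p]$, $\;|f(a,\theta^p)-\mu_a|\le2pm_R$, and $\|\theta_i^p\|\le5mm_B$.

*Proof.* By independence, the support of $\epsilon$ is a product set. By (2), the sum in (a) is therefore the diameter of the support of $X_N$, which is at most $2m_R$.

Part (b) follows by induction on $i$. The edge weights entering $i$ have $\ell_1$ norm at most $\alpha$, where $\alpha\ge1$, and the parents of $i$ have depth at most $L_i-1$.

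For the identity in (c), take conditional expectations in (2). Next, $b_i=-\mathbb E[(\epsilon_i-b_i)\mathbb 1\{\epsilon_i\notin I_i\}]$ gives $|b_i|\le p\rho_i$, so (a) bounds the bias. Finally, (1) gives $|\epsilon_i|\le2mm_B$, and hence $\|\theta_i^p\|\le\sqrt2\,(m_B+2mm_B)\le5mm_B$. ∎

We use the constants
$$\iota=\log(6NT),\qquad\beta_i=7\sqrt{k_i\iota},\qquad\Upsilon=41Nm\alpha\max_i\beta_i,$$
$$\underline s_i=m_R\Upsilon^{L_i-L-1},\qquad\lambda_i=\Big(\frac{\underline s_i}{5mm_B}\Big)^2,\qquad J=\log\Big(1+\frac{25T^2m^2}{\min_i\lambda_i}\Big).$$
Here $\underline s_i$ is a floor for the estimated noise level, and $\lambda_i\le1$ is a regularizer. We have
$$\iota\le J\le C\big(L\log(NTmm_B)+\log(m/m_R)\big).$$
Lemma 1(b) gives $|c_i(a,\theta)|\underline s_i\le m_R/N$. Together with parts (a) and (c), this yields
$$\sum_i|c_i(a,\theta)|\max\{\rho_i,\underline s_i\}\le3m_R,\qquad\sqrt{\lambda_i}\,\|\theta_i^p\|\le\underline s_i. \tag{3}$$

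**Estimating noise levels.** The routine $\mathrm{Scale}(p,r)$ plays $a=\emptyset$ for $r$ blocks, each of $n(p)=\lceil12(d+2)\iota/p\rceil$ rounds. For every node and block, it computes the width
$$2\min_{\vartheta_i}\max_{t\text{ in the block}}|X_i(t)-\langle\vartheta_i,z_i(t)\rangle| .$$
It returns $\hat s_i$, the smallest of the $r$ widths for node $i$.

**Lemma 2.** Suppose $n(p)\le T$ and $r\le\lceil2\iota\rceil$. Then $\hat s_i\le\rho_i$ almost surely, and
$$\mathbb P\big(\hat s_i<\ell_i(p)\big)\le e^{-\iota},\qquad\mathbb P\Big(\hat s_i>\ell_i\big(\tfrac1{2n(p)}\big)\Big)\le2^{-r}.$$

*Proof.* See Appendix A.

**Estimating parameter vectors.** Node $i$ keeps an estimate $\hat\theta_i$, a positive definite matrix $V_i$, and a scale $s_i>0$. Given an observation and a weight $\omega_i\in[0,1]$, set $w_i=\|z_i\|_{V_i^{-1}}$ and
$$\phi_i=\frac{\sqrt{\omega_i}\,z_i}{1+\beta_iw_i},\qquad y_i=\sqrt{\omega_i}\operatorname{clip}_{s_i}\!\Big(\frac{X_i-\langle\hat\theta_i,z_i\rangle}{1+\beta_iw_i}\Big).$$
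The update is
$$V_i^+=V_i+\phi_i\phi_i^\top,\qquad\hat\theta_i^+=\hat\theta_i+(V_i^+)^{-1}\phi_iy_i . \tag{4}$$

Let $h_i=\phi_i^\top(V_i^+)^{-1}\phi_i$. Since $\|\phi_i\|_{V_i^{-1}}\le1$, we have $h_i\ge\frac12\|\phi_i\|^2_{V_i^{-1}}$. Also, $1-h_i=\det V_i/\det V_i^+$. Therefore
$$\frac{\omega_i\min\{1,\beta_iw_i\}^2}{8\beta_i^2}\le h_i\le\log\frac{\det V_i^+}{\det V_i}. \tag{5}$$

**Lemma 3.** Start (4) at a stopping time, with a fixed scale $s_i\ge\ell_i(p)$ and with $\|\hat\theta_i-\theta_i^p\|_{V_i}\le s_i$. Suppose each weight is determined by $\mathcal F_{t-1}$ and $z_i(t)$, and that on every sample path
$$\sum_t\omega_i(t)h_i(t)\le6k_i\iota,\qquad p^2\sum_t\omega_i(t)\le1 .$$
Then, with conditional probability at least $1-e^{-\iota}$, the bound $\|\hat\theta_i-\theta_i^p\|_{V_i}\le\beta_is_i$ holds after every update.

*Proof.* See Appendix A.

## 4 RC-UCB Algorithm

**Algorithm details.** The Range-Constrained Upper Confidence Bound (RC-UCB) algorithm has two stages, the first of which is optional. It halts after round $T$, whichever step it has reached. Given the current estimates, call an intervention $a$ *uncovered* if there are a node $i$ and a vector $e$ such that
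$$|e_j|\le2s_j\ \text{ for all }j,\qquad\beta_i\big\|z_i\big(a,x(a,\hat\theta,e)\big)\big\|_{V_i^{-1}}>1 . \tag{6}$$

> **Algorithm 1: RC-UCB**
>
> Initialize $\hat\theta_i=0$, $V_i=\lambda_iI$ and $s_i=\underline s_i$. Set $p_1=(2^{10}N(d+1)J^2)^{-1}$ and $p_2=1/\max\{\sqrt T,2N\}$.
>
> **Stage 1 (covering).**
>
> 1. Run $\mathrm{Scale}(p_1,\lceil2\iota\rceil)$ and set $s_i\leftarrow\max\{s_i,\hat s_i\}$.
> 2. While some intervention is uncovered, play it and apply (4) at each node. Use $\omega_i=1/J$ if $\beta_iw_i\ge1/(32N)$, and $\omega_i=0$ otherwise.
>
> **Stage 2 (optimism).**
>
> 3. Store $W_i=V_i$ and set $V_i\leftarrow W_i/(25T)$.
> 4. Run $\mathrm{Scale}(p_2,1)$ and set $s_i\leftarrow\max\{s_i,\hat s_i\}$.
> 5. In each remaining round, choose $(a_t,\tilde\theta)$ to maximize $f(a,\vartheta)$ subject to (7) below. Play $a_t$, or play $\emptyset$ if (7) is infeasible. Apply (4) with $\omega_i=1$ if $\|z_i(t)\|_{W_i^{-1}}\le1$, and $\omega_i=1/J$ otherwise.

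The constraints in step 5 are
$$\|\vartheta_i-\hat\theta_i\|_{V_i}\le\beta_is_i\ \text{ for all }i,\qquad|f(a,\vartheta)|\le m_R,\qquad\sum_i|c_i(a,\vartheta)|s_i\le3m_R . \tag{7}$$
The last constraint is what prevents errors from compounding along paths.

**Regret analysis.** Call the state on entering Stage 2 *$q$-good* if
$$\|\hat\theta_i-\theta_i^{p_2}\|_{W_i}\le5\sqrt T\max\{s_i,\ell_i(p_2)\}\quad\text{for every }i, \tag{8}$$
$$\mathbb P_a\big(\exists i:\ \|z_i(a,X)\|_{W_i^{-1}}>1\big)\le q\quad\text{for every }a. \tag{9}$$
By (3), the initial state is $1$-good.

**Sketch of the result.** Depth enters the analysis only through $J$. Theorem 1 shows that in Stage 2, the factor $J$ is multiplied by $\sqrt q$. Theorem 2 shows that Stage 1 reaches $q=J^{-2}$ within polynomially many rounds.

**Theorem 1.** Under Assumption 1, conditionally on a $q$-good state, the expected regret of Stage 2 is at most
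$$Cm_R\Big[\big(\iota+J\sqrt{q\iota}\big)\sqrt{DT}+dN\iota\Big].$$

*Proof.* Write $p=p_2$. Step 4 costs at most $2m_Rn(p)\le Cm_Rd\iota(\sqrt T+N)$, which is within the claim because $d\le\sqrt D$. We may assume that this step finishes before the horizon. Sums over $t$ below range over the rounds of step 5.

*Potentials.* Let $V_i^0=W_i/(25T)$. Since $W_i\succeq\lambda_iI$ and $\|\phi_i\|\le m$, we always have $V_i\preceq(1+25T^2m^2/\lambda_i)V_i^0$. Thus (5) gives
$$\sum_th_i(t)\le2k_iJ. \tag{10}$$
In rounds with $\omega_i=1$, we have $\|\phi_i\|^2_{(V_i^0)^{-1}}\le25T$. Deleting the other rounds from $V_i$ can only increase $h_i$ in these rounds. Applying the determinant bound to the resulting matrices gives
$$\sum_{t:\,\omega_i(t)=1}h_i(t)\le2k_i\log(1+25T^2)\le4k_i\iota. \tag{11}$$
Hence $\sum_t\omega_ih_i\le6k_i\iota$. Also, $p^2\sum_t\omega_i\le p^2T\le1$.

*Confidence sets.* Let $\mathcal E_t\in\mathcal F_{t-1}$ be the event that, at the start of round $t$, every node satisfies $s_i\ge\ell_i(p)$ and $\|\hat\theta_i-\theta_i^p\|_{V_i}\le\beta_is_i$. When $s_i\ge\ell_i(p)$, condition (8) supplies the initial condition of Lemma 3. Lemmas 2 and 3 therefore give
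$$\mathbb P(\mathcal E_t^{\mathsf c})\le2Ne^{-\iota}\le1/T .$$
These failures cost at most $2m_R$ in total.

*One round.* Assume $\mathcal E_t$. We have $s_i\le\max\{\rho_i,\underline s_i\}$, so $(a^*,\theta^p)$ satisfies (7) by (3) and Lemma 1(c). Consequently,
$$\mu_{a^*}-\mu_{a_t}\le4pm_R+f(a_t,\tilde\theta)-f(a_t,\theta^p).$$

Put $\tilde c_i=c_i(a_t,\tilde\theta)$ and $Y=\sum_i\tilde c_i\langle\tilde\theta_i-\theta_i^p,z_i(t)\rangle$. Apply (2) with parameter $\tilde\theta$ and $e_i=X_i(t)-\langle\tilde\theta_i,z_i(t)\rangle$. This gives the exact identity
$$Y=f(a_t,\tilde\theta)-X_N(t)+\sum_i\tilde c_i\big(\epsilon_i(t)-b_i(p)\big). \tag{12}$$
On the typical event of round $t$, (12) and (7) imply $Y\le5m_R$. On the other hand, the Cauchy–Schwarz inequality and (7) give
$$Y\le\sum_i2|\tilde c_i|s_i\beta_iw_i(t)\le6m_R\max_i\beta_iw_i(t).$$
Thus $Y\le6m_R\psi_t$ on the typical event, where $\psi_t=\min\{1,\max_i\beta_iw_i(t)\}$.

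By (12), the mean of $Y$ given $\mathcal F_{t-1}$ and the typical event is $f(a_t,\tilde\theta)-f(a_t,\theta^p)$. That event has probability at least $1/2$. Therefore, on $\mathcal E_t$,
$$\mu_{a^*}-\mu_{a_t}\le4pm_R+12m_R\,\mathbb E[\psi_t\mid\mathcal F_{t-1}]. \tag{13}$$

*Summation.* Let $\chi_t$ indicate that some node has weight $1/J$ in round $t$. By (9), $\mathbb E\sum_t\chi_t\le qT$. From (5), (10) and (11),
$$\sum_t(1-\chi_t)\psi_t^2\le\sum_i32\beta_i^2k_i\iota=1568D\iota^2,\qquad\sum_t\psi_t^2\le\sum_i16\beta_i^2k_iJ^2=784D\iota J^2 .$$
The Cauchy–Schwarz and Jensen inequalities now give
$$\mathbb E\sum_t\psi_t\le40\iota\sqrt{DT}+28J\sqrt{q\iota DT}.$$
Summing (13) and using $pT\le\sqrt T$ completes the proof. ∎

**Theorem 2.** Suppose Assumption 1 holds and $T\ge\max_i\beta_i^2$. The expected length of Stage 1 is at most $CN^4d^4\iota^2J^4$. The probability that Stage 2 is then entered in a state that is not $J^{-2}$-good is at most $1/T$.

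*Proof.* Write $p=p_1$ and $n=n(p)\le CNd^2\iota J^2$. Step 1 takes $\lceil2\iota\rceil n$ rounds, and we may assume that it finishes before the horizon.

*Counting updates.* Call an update with $\omega_i>0$ a *hit*. By (5), a hit has $h_i\ge(2^{13}N^2\beta_i^2J)^{-1}$. As in (10), $\sum_th_i\le2k_iJ$. So node $i$ has at most $2^{20}N^2k_i^2\iota J^2$ hits, and the total number of hits is at most
$$M=2^{20}N^2D\iota J^2 .$$
It follows that $\sum_t\omega_ih_i\le2k_i$ and $p^2\sum_t\omega_i\le1$. The initial condition of Lemma 3 follows from (3). By Lemmas 2 and 3, with probability at least $1-3Ne^{-\iota}\ge1-1/T$, the following hold for all $j$ throughout step 2:
$$\ell_j(p)\le\hat s_j\le\ell_j\big(\tfrac1{2n}\big),\qquad\|\hat\theta_j-\theta_j^p\|_{V_j}\le\beta_js_j. \tag{14}$$

*Progress.* We claim that if (14) holds at the start of a round, then playing an uncovered $a$ produces a hit with conditional probability at least $1/(2n)$.

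Take $e$ as in (6), and put $\hat x=x(a,\hat\theta,e)$. Let $i$ be the first node that satisfies the second inequality in (6). For $j<i$, define $e_j'=\hat x_j-\langle\theta_j^p,z_j(a,\hat x)\rangle$. The choice of $i$ and (14) give $|e'_j|\le3s_j$.

The first $i-1$ coordinates of $\hat x$ and of $X$ both solve the system with parameter $\theta^p$, with noise $e'$ and $\epsilon-b(p)$ respectively. Hence
$$z_i(a,X)=z_i(a,\hat x)+\sum_{j<i}\big(\epsilon_j-b_j(p)-e_j'\big)v_j, \tag{15}$$
where the vectors $v_j$ depend only on $a$ and the true weights. By Lemma 1(b), $v_j=0$ unless $j$ is an ancestor of $i$, and in that case $\|v_j\|\le\sqrt d\,\alpha^{L_i-1-L_j}$.

*Case 1: $\beta_is_j\|v_j\|_{V_i^{-1}}<1/(8N)$ for all $j<i$.* On $\mathcal T^p$, the coefficient of $v_j$ in (15) has magnitude at most $4s_j$. Thus $\beta_iw_i\ge1/2$, and a hit occurs with probability at least $1/2$.

*Case 2: $\beta_is_j\|v_j\|_{V_i^{-1}}\ge1/(8N)$ for some $j<i$.* Then $j$ is an ancestor of $i$. Since $V_i\succeq\lambda_iI$,
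$$\beta_i\underline s_j\|v_j\|_{V_i^{-1}}\le5m\beta_i(\alpha/\Upsilon)^{L_i-L_j}\le\frac5{41N}<\frac1{8N}.$$
Therefore $s_j\ne\underline s_j$, and so $s_j=\hat s_j\le\ell_j(1/(2n))$.

Fix all noise variables except $\epsilon_j$. Suppose two values $u,u'$ of $\epsilon_j$ both fail to produce a hit at $i$. Then (15) gives $\beta_i|u-u'|\|v_j\|_{V_i^{-1}}\le1/(16N)$, so $|u-u'|\le s_j/2$. The failing values thus lie in a closed interval shorter than $\ell_j(1/(2n))$. Such an interval has probability less than $1-1/(2n)$, which proves the claim.

In expectation, at most $2nM$ rounds of step 2 begin with (14) true, and at most one begins with it false. Since $nM\le CN^4d^4\iota^2J^4$, the length bound follows.

*The final state.* Suppose (14) holds and no intervention is uncovered. Fix $a$ and assume $\mathcal T^p$. We show by induction on $i$ that $\beta_i\|z_i(a,X)\|_{W_i^{-1}}\le1$. If this holds for all $j<i$, then the residuals $e_j=X_j-\langle\hat\theta_j,z_j(a,X)\rangle$ satisfy $|e_j|\le\ell_j(p)+s_j\le2s_j$. Set $e_j=0$ for $j\ge i$. Then $x(a,\hat\theta,e)$ agrees with $X$ on the first $i-1$ coordinates. Since (6) fails, the claim holds at $i$. This proves (9) with $q=Np\le J^{-2}$.

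Finally, $I_i(p_1)$ and $I_i(p_2)$ intersect because $p_1+p_2<1$. Hence $|b_i(p_1)-b_i(p_2)|\le s_i+\ell_i(p_2)$. Also, $\|\mathbf 1_i\|^2_{W_i}\le2\lambda_i+T\le3T$, because $\langle\mathbf 1_i,z_i\rangle=1$. Therefore
$$\|\hat\theta_i-\theta_i^{p_2}\|_{W_i}\le\beta_is_i+\sqrt{3T}\,\big(s_i+\ell_i(p_2)\big),$$
which implies (8). ∎

Combining the two theorems gives our main result.

**Theorem 3.** Under Assumption 1, RC-UCB satisfies
$$\mathbb E[R(T)]\le Cm_R\Big(\sqrt{DT}\,\log(6NT)+N^4d^4\iota^2J^4\Big).$$
In particular, for $m_R=m$,
$$\boxed{\;\mathbb E[R(T)]=\mathcal O\big(md\sqrt{NT}\log(NT)\big)+\tilde{\mathcal O}\big(m(NdL)^4\big).\;}$$
If Stage 1 is skipped, then for every $T$,
$$\mathbb E[R(T)]\le Cm_RJ\sqrt\iota\;d\sqrt{NT}=\tilde{\mathcal O}\big(m_RLd\sqrt{NT}\big).$$

*Proof.* For $T\ge\max_i\beta_i^2$, the first bound follows from Theorem 2 and from Theorem 1 with $q=J^{-2}$. For $T\ge N$, the last bound follows from Theorem 1 with $q=1$. In the remaining cases, both follow from $R(T)\le2m_RT$. ∎

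**Remark 1 (Large graphs).** Only the reward node and its ancestors need to be kept. At most $d^j$ of them lie at distance $j$ from the reward, and those at distance $L$ are roots. For $d\ge2$, this gives $D\le Cd^{L+1}$. The leading term of Theorem 3 is therefore always $\tilde{\mathcal O}(m_Rd^{(L+1)/2}\sqrt T)$. This exponent is below the previous best, $L-\frac12$, for every $L\ge3$.

**Remark 2 (Other settings).** The bounds hold uniformly over instances, so they also bound the Bayesian regret under any prior supported on instances satisfying Assumption 1. If only a topological order is known, RC-UCB can be run on the complete DAG, and the leading term becomes $\tilde{\mathcal O}(m_RN^{3/2}\sqrt T)$. Varıcı et al. (2023) list this setting as an open direction.

## 5 Lower Bounds

The factor $\sqrt N$ was removed in earlier work at the price of keeping $d^L$. The next result shows that a depth-free bound must contain it.

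**Theorem 4.** Let $N\ge512$, $2\le d<N$, $2\le m\le\sqrt N$ and $T\ge d^2N^3$. There is a DAG with $N$ nodes, in-degree at most $d$ and depth at most $2\log_2N$ with the following property. For every algorithm, some instance on this DAG satisfies Assumption 1 with $m_B=1$ and has
$$\mathbb E[R(T)]\ge c\,\frac{md\sqrt{NT}}{\log^{3/2}(2d)} .$$

*Sketch of the proof.* We give $K=\Theta(N)$ nodes the same $d$ parents, so that each node is a separate linear bandit on the hypercube. One tree selects which of them feeds the reward. A second tree penalizes activating more than one at a time. One of the $K$ bandits is better than the rest by about $d\sqrt{K/T}$, but it cannot be recognized from order $T/K$ samples. The full proof is in Appendix B.

For $L\ge2\log_2N$ and $T\ge N^7d^6L^8$, Theorems 3 and 4 agree up to logarithmic factors.

## 6 Discussion

**Contributions.** In a bounded linear SEM, the amplification of a node's estimation error is offset by the smallness of its noise. Enforcing this balance in the optimistic model removes the depth from the leading regret term. The resulting rate is minimax optimal up to logarithms in the range stated above. A deep system can still have a large reward, and Theorem 3 charges for this linearly through $m_R$.

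**Future directions.** We have not optimized the additive term, and we do not know whether a depth-free bound holds at all horizons. For depth below $2\log_2N$, the sharp rate under a fixed reward bound remains open. Finally, RC-UCB, like LinSEM-UCB, solves nonconvex problems over all interventions, so our guarantees are statistical rather than computational.

## Appendix A: Proofs of the Estimation Results

**Proof of Lemma 2.** If all values of $\epsilon_i$ in a block lie in some interval, then the width of the block is at most the length of that interval. To see this, use the true weights with a shifted intercept. This proves $\hat s_i\le\rho_i$.

Write $n=n(p)$. With probability at least $1/2$, all values of $\epsilon_i$ in a block lie in $I_i(1/(2n))$. The blocks are independent, which proves the last claim.

For the remaining claim, we use the $\varepsilon$-net theorem (Blumer et al., 1989):

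> Suppose a well-behaved family of sets cuts at most $\Pi$ distinct subsets from any $2n$ points, and $n\ge8/p$. The probability that some member of measure less than $1-p$ contains all of $n$ i.i.d. points is at most $2\Pi\,2^{-pn/2}$.

Apply it to the points $(X_{\mathrm{pa}(i)},X_i)\in\mathbb R^{k_i}$ and the slabs $\{|X_i-\langle\vartheta_i,z_i\rangle|\le u/2\}$ with $u<\ell_i(p)$. Given the parents, such a slab confines $\epsilon_i$ to an interval of length $u$, so its measure is less than $1-p$. A slab is an intersection of two half-spaces, so Sauer's lemma gives $\Pi\le(2n+1)^{2(d+2)}\le e^{2(d+2)\iota}$. A block therefore has width below $\ell_i(p)$ with probability at most $2e^{-2(d+2)\iota}$. A union bound over the blocks finishes the proof. ∎

**Proof of Lemma 3.** Drop the node index, and write $b=b(p)$ and $I=I(p)$. For one update, define
$$Q=\|\hat\theta-\theta^p\|_V^2,\qquad u=\langle\hat\theta-\theta^p,\phi\rangle,\qquad\xi=y+u,\qquad v=(1-h)u .$$
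Expanding (4) gives
$$Q^+-Q=u^2+2yu+hy^2=h\xi^2+(1-h)(2\xi u-u^2)\le h\xi^2+2\xi v-v^2. \tag{16}$$

Condition on $\mathcal F_{t-1}$ and on the current noise at all earlier nodes. This fixes $\omega,w,h,u,v$ and leaves the law of $\epsilon$ unchanged. Suppose $Q\le\beta^2s^2$. Then $|u|\le\sqrt\omega\,s$, so $|\xi|\le2\sqrt\omega\,s$.

If $\epsilon\in I$, then $|X-\langle\hat\theta,z\rangle|\le s+\beta sw$, and no clipping occurs. In that case $\xi=\sqrt\omega\,(\epsilon-b)/(1+\beta w)$, which has mean zero given $\epsilon\in I$. So the conditional mean $\bar\xi$ of $\xi$ satisfies $|\bar\xi|\le2p\sqrt\omega\,s$. Using $2\bar\xi v-v^2/2\le2\bar\xi^2$ in (16), we obtain
$$Q^+-Q\le4\omega hs^2+8p^2\omega s^2+Z,\qquad Z=2(\xi-\bar\xi)v-v^2/2 .$$

Since $\xi\in[-2s,2s]$, Hoeffding's lemma shows that $\exp(Z/(16s^2))$ has conditional mean at most one. Stop after the first update at which $Q>\beta^2s^2$, if there is one. By Ville's inequality, with probability at least $1-e^{-\iota}$, all partial sums of $Z$ up to and including that update are at most $16s^2\iota$. On this event, at all these times,
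$$Q/s^2\le1+24k\iota+8+16\iota\le49k\iota=\beta^2 .$$
Hence the stop never occurs. ∎

## Appendix B: Proof of Theorem 4

We first study one linear bandit. For an unknown $\vartheta\in\mathbb R^d$, a *query* $x\in\{\pm1\}^d$ returns $\langle\vartheta,x\rangle+\eta$, with fresh noise $\eta$.

**Lemma 4.** For all $d,n\ge1$, there are a symmetric noise density on $[-1,1]$, finitely supported priors $\pi_0,\pi_1$, and numbers $\tau\ge0$ and $\Delta\ge cd/(\sqrt n\log^{3/2}(2d))$ with the following properties.

(a) Under both priors, $\|\vartheta\|_1\le d/(2\sqrt n)$. Under $\pi_0$, $\|\vartheta\|_1\le\tau$. Under $\pi_1$, $\|\vartheta\|_1\ge\tau+\Delta$.

(b) For any procedure making at most $n$ adaptive queries, the laws of its output under the two priors are within total variation distance $1/4$.

*Proof.* Fix an integer $r\ge1$, and let $\delta=1/(2\pi r\sqrt n)$. For $|j|\le r$, give the point $j\delta$ the mass $2^{1-2r}\binom{2r}{r+j}$. The even $j$ form a probability distribution $P_0$, and the odd $j$ form a probability distribution $P_1$. Each is dominated by twice a centered binomial law, so each has second moment at most $r\delta^2$.

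The central second difference of $|j|$ is $2\cdot\mathbb 1\{j=0\}$. Taking $r-1$ further second differences gives $\sum_j(-1)^j\binom{2r}{r+j}|j|=-2\binom{2r-2}{r-1}$. Hence
$$\gamma:=\mathbb E_{P_1}|u|-\mathbb E_{P_0}|u|=\delta\,4^{1-r}\binom{2r-2}{r-1}\ge\frac\delta{2\sqrt r}.$$

*One coordinate.* Let $\varphi(u)=2r\cos^2(\pi ru)$ for $|u|\le1/(2r)$, and zero elsewhere. This density has Fisher information $4\pi^2r^2$. Take the noise density to be the $2r$-fold convolution of $\varphi$.

Let $F=\varphi^{\otimes n}$, and let $S$ denote translation by $(\delta,\dots,\delta)$. Integrating the directional derivative of $F$ and applying Cauchy–Schwarz to its score gives
$$\|F-SF\|_1\le\delta\sqrt{4\pi^2r^2n}=1 .$$
For $u\sim P_0$ and for $u\sim P_1$, the two densities of $(u+\eta_1,\dots,u+\eta_n)$ differ by
$$\pm2^{1-2r}S^{-r}(1-S)^{2r}F^{*2r}=\pm2^{1-2r}S^{-r}(F-SF)^{*2r}.$$
Their total variation distance is therefore at most $4^{-r}$.

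*All coordinates.* Pass from $P_0^{\otimes d}$ to $P_1^{\otimes d}$ by changing one coordinate at a time. When coordinate $j$ is changed, condition on the others. The answer to the $t$-th query $x$ can then be simulated as $\sum_{l\ne j}\vartheta_lx_l+x_j(\vartheta_j+\eta_t)$, because the noise is symmetric. Each change thus moves the output law by at most $4^{-r}$, and the total is at most $d4^{-r}$.

Set $\tau=d\,\mathbb E_{P_0}|u|+d\gamma/4$ and $\Delta=d\gamma/2$. Let $\pi_0$ be $P_0^{\otimes d}$ conditioned on $\|\vartheta\|_1\le\tau$, and let $\pi_1$ be $P_1^{\otimes d}$ conditioned on $\|\vartheta\|_1\ge\tau+\Delta$. By Chebyshev's inequality, each conditioning removes mass at most $64r^2/d$.

With $r=\lceil\log_2d\rceil$, the total distance $d4^{-r}+128r^2/d$ is at most $1/4$ for all $d\ge d_0$, where $d_0$ is an absolute constant. For $d<d_0$, use $r=1$ on the first coordinate and set the others to zero. Then $\tau=0$ and $\Delta=\delta$ suffice, after adjusting $c$. In both cases, $\|\vartheta\|_1\le dr\delta\le d/(2\sqrt n)$. ∎

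**Construction.** Replacing $d$ by $\min\{d,\lfloor N/2\rfloor\}$ affects only constants, so assume $d\le N/2$. Let $K$ be the largest power of two not exceeding $N/8$. Then $K\ge64$ and $K>N/16$. Apply Lemma 4 with $n=\lceil16T/K\rceil$, which satisfies $d^2\le n\le T/2$.

We first describe an unscaled system. Only the nodes $Y_k$ have noise.

1. There are $d$ roots, forming a vector $x$. A root equals $1$ when it is intervened on, and $-1$ otherwise.
2. There are $K$ nodes $Y_k$, each having all the roots as parents. Call $k$ *active* when $Y_k$ is intervened on, and set $Y_k=\mathbb 1\{k\text{ active}\}(1+\langle\vartheta_k,x\rangle)+\eta_k$.
3. A complete binary tree has the $Y_k$ as leaves. Each internal node copies one of its two parents, according to whether it is intervened on. Its output is $Y_\sigma$, for an index $\sigma$ chosen by the learner.
4. A second tree on the same leaves takes averages. Its output is $\bar Y=K^{-1}\sum_kY_k$.
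5. An amplifier sets $U_1=U_1'=(Y_\sigma-\bar Y)/\sqrt2$ and $U_{j+1}=U'_{j+1}=(U_j+U'_j)/\sqrt2$. It ends with the single node $U_{2+\log_2K}=\sqrt K(Y_\sigma-\bar Y)$, which is the reward.

Interventions have no effect on the nodes in items 4 and 5. The graph has $d+3K+2\log_2K+1\le N$ nodes, and we pad it with isolated nodes equal to zero. Its depth is $2\log_2K+3\le2\log_2N$.

Lemma 4(a) gives $\|\vartheta_k\|_1\le1/2$, so $|Y_k|\le5/2$. The squares of all the variables sum to at most
$$d+3K(5/2)^2+75K\le12.25N .$$
Now multiply every variable by $\nu=m/(5\sqrt N)\le1/5$. This scales the intercepts and the noise, and leaves the edge weights unchanged. Every weight vector then has norm at most one, and $\|(1,X)\|^2\le1+0.49m^2\le m^2$. So Assumption 1 holds, and the noise is $1$-sub-Gaussian.

The reward is $\nu\sqrt K\ge m/20$ times $Y_\sigma-\bar Y$. It remains to bound the regret for the unscaled reward $Y_\sigma-\bar Y$.

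**Regret.** The optimal mean is $(1-1/K)(1+\max_k\|\vartheta_k\|_1)$. If no index is active, the mean is zero. Every active $Y_k$ has mean at least $1/2$. So for a nonempty active set $\mathcal K$, the mean is at most
$$\Big(1-\frac1K\Big)\Big(1+\max_{k\in\mathcal K}\|\vartheta_k\|_1\Big)-\frac{|\mathcal K|-1}{2K}. \tag{17}$$
Let $T_k$ count the rounds in which $k$ is active. Under $\mathbb P_0$, draw all the $\vartheta_k$ independently from $\pi_0$.

If $\sum_k\mathbb E_0T_k>2T$, then (17) gives expected regret at least $T/(2K)$. This is at least $d\sqrt{KT}/2$, because $T\ge d^2K^3$.

Otherwise, some $k$ has $\mathbb E_0T_k\le2T/K$, so $\mathbb P_0(T_k>n)\le1/8$. Let $\mathbb P_1$ draw this $\vartheta_k$ from $\pi_1$ instead, leaving the other priors unchanged. Whether $T_k>n$ can be decided with at most $n$ queries to $\vartheta_k$, by simulating everything else and stopping at the $(n+1)$-st activation. Lemma 4(b) then gives $\mathbb P_1(T_k\le n)\ge5/8$.

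On this event, $k$ is inactive in at least $T/2$ rounds. By (17) and Lemma 4(a), each of these rounds has regret at least $\Delta/2$. The expected regret under $\mathbb P_1$ is therefore at least
$$\frac5{32}T\Delta\ge c\,\frac{d\sqrt{KT}}{\log^{3/2}(2d)} .$$
In either case, some instance in the support of the prior attains the bound. Multiplying by $m/20$ and using $K>N/16$ proves the theorem. ∎

**Remark 3 (Nondegenerate instances).** Varıcı et al. (2023) also require nonzero observational edge weights, distinct mechanisms at each node, and nonsingular second moments. These conditions can be met by changing the known weights by at most $\zeta$, while keeping their norms at most one, and adding noise of size at most $\zeta$ at the noiseless nodes. A policy for the perturbed family can be run on the original family: generate the added noise, pass on the observed $Y_k$, and compute the remaining nodes. Since the $\eta_k$ have a density, the total variation error of this simulation tends to zero with $\zeta$. The mean rewards converge as well, and the family of instances is finite. Hence Theorem 4 also holds for the perturbed family when $\zeta$ is small.

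## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.
- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
- S. Feng and W. Chen. Combinatorial causal bandits. *AAAI*, 2023.
- J. He, D. Zhou, T. Zhang, and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.
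- F. Lattimore, T. Lattimore, and M. Reid. Causal bandits: Learning good interventions via causal inference. *NeurIPS*, 2016.
- O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- *Optimal-Value Estimation in Linear Bandits: Geometry, Randomization, and Adaptivity.* arXiv:2612.11476, 2026.
- B. Varıcı, K. Shanmugam, P. Sattigeri, and A. Tajer. Causal bandits for linear structural equation models. *Journal of Machine Learning Research*, 24(297), 2023. arXiv:2208.12764.
- J. Wang, Y.-J. Zhang, P. Zhao, and Z.-H. Zhou. Heavy-tailed linear bandits: Huber regression with one-pass update. arXiv:2503.00419, 2025.
- Z. Yan, D. Wei, D. Katz-Rogozhnikov, P. Sattigeri, and A. Tajer. Causal bandits with general causal models and interventions. *AISTATS*, 2024a.
- Z. Yan, A. Mukherjee, B. Varıcı, and A. Tajer. Improved bound for robust causal bandits with linear models. arXiv:2405.07795, 2024b.
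- Z. Yan and A. Tajer. Linear causal bandits: Unknown graph and soft interventions. *NeurIPS*, 2024.
- A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.
- Z. Zhang, X. Ji, and S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. *COLT*, 2022.
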